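# Quantified Exchange Policies and the Undecidability of Integer Reachability with Pairs of Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** Agents in an open multiagent system publish exchange policies without knowing who will take them up, so their rules must quantify over agents. Ceragioli, Degano, Galletta and Viganò gave a decidable contractual linear logic for a fixed population, and left quantifiers and resource transformation as future work. We add both to their logic with cut, over an unbounded population. If every process consumes at most one resource, validity is 2NEXPTIME-complete, and the reallocations that finitely many agents can achieve with the help of outsiders form an effectively semilinear relation. If any agent may combine two resources, validity is undecidable, even when all conditional rules are one-for-one barters and at most four resources ever exist. The reason is that accounts settled only at the end can force an arbitrarily long sequence of agents to be pairwise distinct. The same argument shows that reachability is undecidable for *integer* vector addition systems with two registers and counters indexed by ordered pairs of data values. With one register, that problem is decidable for counters of every arity.

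## 1 Introduction

Exchanging resources is a basic way for autonomous agents to cooperate. On a sharing platform or a blockchain, participants announce what they will give and what they want back, and the platform looks for a combination of announcements that satisfies everybody. Such a combination is often circular, and it may rely on intermediaries whom the interested parties have never met. It is therefore natural to ask whether a reallocation can be achieved with the help of any number of other agents.

Ceragioli et al. [3] formalise these announcements as exchange policies, and reason about them in Contractual Exchange Logic (CEL). They prove CEL decidable for a finite population, where a rule addressed to "any agent" is expanded into one rule per agent. Their proposals for future work include universal quantifiers and the creation, disposal and transformation of resources. Here we add these features to CEL with its cut rule, letting quantifiers range over an infinite population under equality and disequality guards. We call the result QCEL.

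The question has a counterpart in verification. Contracts are honoured when the agents have settled their mutual accounts by the end of an exchange. Accounts are thus integer counters indexed by pairs of names, which may go negative and are never tested along the way. Letting counters go negative is a standard way to make vector addition systems with states (VASS) tractable [10]. It has been pursued in particular for Petri nets whose tokens carry tuples of data [7, 13], where exact reachability is undecidable [15].

Our first contribution shows that this relaxation does not restore decidability in the presence of registers. **Reachability is undecidable for integer VASS with two registers and counters of arity at most two** (Theorem 4). We derive that QCEL is undecidable for very simple policies, built from bilateral barters, gifts, and the assembly and disassembly of two resources by their holder. Such policies define every recursively enumerable set (Theorem 5).

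Our second contribution shows that combining resources is the source of the difficulty. **If every process has at most one input, validity in QCEL is 2NEXPTIME-complete** (Theorem 6). This class contains all the processes of CEL, as well as creation, disposal and splitting. For these policies, the number of outsiders needed by a given finite set of agents has a computable bound that does not depend on the quantities exchanged, so the achievable reallocations are semilinear (Theorem 7).

We obtain three further decidability results:

- for integer VASS with one register and counters of any arity (Corollary 8);
- for policies with arbitrary processes at named agents, provided that the other processes have at most one input and one output (Theorem 9);
- for all policies when unrestricted debts are allowed (Theorem 10).

The paper is organised as follows. Section 2 gives examples and Section 3 defines the logic. Sections 4 and 5 present the two contributions, and Section 6 extends the second. Section 7 discusses related work and Section 8 concludes. All proofs are given in the appendices.

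## 2 Working examples

**Example 1.** Ada has wheat and Ben has a coin, but they refuse to deal with each other. The policies say:

- Ada gives wheat to anyone except Ben, for a coin from that agent.
- Ben gives a coin to anyone except Ada, for flour from that agent.
- Every other agent will take wheat from one party and a coin from another, mill the wheat, and pass the coin to the first and the flour to the second.

Ada can end up with the coin and Ben with flour, but only through an outsider. The outsider starts and ends with nothing, so she appears in neither the initial nor the final allocation. Each step of the exchange consumes one resource.

**Example 2.** Suppose in addition that any agent holding flour and yeast may bake bread. Baking consumes two resources, and it is possible only if they have reached the same agent. Resources can therefore serve as markers by which an agent is recognised later. Section 4 uses three such markers to simulate arbitrary computations.

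## 3 A Logic for Quantified Policies

### 3.1 Policies and Agreements

We fix an infinite set of *agents* and a finite set of *resource kinds*. A *term* $s$ is an agent or a variable. The *atom* $r@s$ says that $s$ holds a resource of kind $r$. We write $\twoheadrightarrow$ for the linear contractual implication of [3].

**Definition 1 (Policies).** *States* $\sigma$, multisets of *processes* $\delta$, and *contracts* $\theta$ are given by

$$\sigma ::= I \mid r@s \mid \sigma\otimes\sigma \qquad \delta ::= I \mid \sigma\multimap\sigma \mid \delta\otimes\delta \qquad \theta ::= \delta\twoheadrightarrow\delta .$$

We read $\otimes$ as multiset union and $I$ as the empty multiset. The process $\sigma\multimap\sigma'$ has *inputs* $\sigma$ and *outputs* $\sigma'$, counted with multiplicity. The contract $\delta\twoheadrightarrow\delta'$ *requests* $\delta$ and *promises* $\delta'$.

A *rule* is a closed expression $\forall\bar x\,(g\to\theta)$, where the *guard* $g$ is a Boolean combination of equalities between terms. Its *instances* are the ground (variable-free) contracts obtained from assignments that satisfy $g$. A *policy* $\Omega$ is a finite set of rules. It is *single-input* if each of its processes has at most one input.

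A rule with contract $\pi\twoheadrightarrow\pi$ makes the process $\pi$ available unconditionally. We then call $\pi$ *free*. In Example 1, Ada's rule is

$$\forall x\,\big(x\ne \mathsf{Ben}\to(\mathsf{coin}@x\multimap\mathsf{coin}@\mathsf{Ada})\twoheadrightarrow(\mathsf{wheat}@\mathsf{Ada}\multimap\mathsf{wheat}@x)\big).$$

**Definition 2 (QCEL).** A sequent has the form $\Omega;\Phi\vdash\sigma$, where $\sigma$ is a ground state and $\Phi$ is a multiset of ground atoms, processes and contracts. Commas and $\otimes$ are identified on the left. The rules follow, with $\Omega$ omitted because it never changes.

$$\frac{}{\sigma\vdash\sigma}\,(\text{Ax})\qquad \frac{}{\sigma,\ \sigma\multimap\sigma'\vdash\sigma'}\,(\multimap\text{-left})\qquad \frac{\Phi,\theta\vdash\sigma\quad \theta\text{ an instance of }\Omega}{\Phi\vdash\sigma}\,(\forall\text{-left})$$

$$\frac{\Phi\vdash\sigma\quad\Phi'\vdash\sigma'}{\Phi,\Phi'\vdash\sigma\otimes\sigma'}\,(\otimes\text{-right})\qquad \frac{\Phi\vdash\sigma\quad\Phi',\sigma\vdash\sigma'}{\Phi,\Phi'\vdash\sigma'}\,(\text{Cut})$$

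$$\frac{\Phi,\delta\vdash\sigma}{\Phi,\delta\twoheadrightarrow\delta\vdash\sigma}\,(\twoheadrightarrow\text{-left})\qquad \frac{\Phi,\ \delta_1\otimes\delta_2\twoheadrightarrow\delta_1'\otimes\delta_2'\vdash\sigma}{\Phi,\ \delta_1\twoheadrightarrow\delta_1',\ \delta_2\twoheadrightarrow\delta_2'\vdash\sigma}\,(\twoheadrightarrow\text{-split})$$

The *validity problem* asks whether a given sequent $\Omega;\sigma\vdash\sigma'$ is derivable.

These are the rules of CEL with cut, with the structural rules absorbed in the notation. Without (Cut), all inputs would come from $\sigma$ and all outputs would go to $\sigma'$, so no outsider could take part.

**Definition 3 (Agreements and Runs).** An *agreement* is a finite multiset of ground contracts whose requests and promises add up to the same multiset. A *run* from $\sigma$ to $\sigma'$ is a sequence of ground processes that turns $\sigma$ into $\sigma'$, each replacing its inputs, which must be present, by its outputs.

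**Lemma 1.** *The sequent $\Omega;\sigma\vdash\sigma'$ is valid if and only if there is an agreement of instances of $\Omega$ whose promises can be ordered into a run from $\sigma$ to $\sigma'$.*

We call such an agreement a *witness* of the sequent.

### 3.2 Contracts and Integer Counters

A *counter* is an expression $c(s_1,\dots,s_k)$, where $c$ is a counter name of arity $k$. An *update* $\varepsilon$ is a sum of counters with signs $\pm$. A *counter rule* $(g;\pi;\varepsilon)$ consists of a guard, a process and an update, with all variables universally quantified. A run made of instances of counter rules is *balanced* if their updates sum to zero.

**Lemma 2.** *From a finite set of counter rules one can build in polynomial time a policy $\Omega$ such that, for states over the original kinds, $\Omega;\sigma\vdash\sigma'$ is valid if and only if there is a balanced run from $\sigma$ to $\sigma'$. If the given processes have at most one input, then $\Omega$ is single-input.*

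**Definition 4 (Integer Data VASS).** An *integer data VASS with $r$ registers* has finitely many locations, each with at most $r$ parameters. It has finitely many transitions $q(\bar x)\to q'(\bar x')$, each with a guard and an update. These may mention further variables, but no specific agent. Variables range over agents, which play the role of data values.

The *reachability problem* asks for a path of transition instances, between two given parameterless locations $\mathsf{begin}$ and $\mathsf{end}$, whose updates sum to zero.

## 4 Undecidability

### 4.1 Enforcing Fresh Agents

A *counter machine* has finitely many states and counters over $\mathbb N$. Each instruction $\tau=(q,\mathit{op},q')$ increments a counter, decrements it, or tests it for zero. The machine *accepts* $n$ if, starting in state $q_0$ with $n$ in the first counter and zero in the others, it can reach state $q_f$ with all counters zero. Every recursively enumerable set is accepted by some machine, and acceptance of $0$ is undecidable with two counters [17].

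We simulate a machine by entrusting its counters to a new agent at each step. The difficulty is to ensure that the agent is really new, although registers remember only two agents and counters cannot be inspected.

The idea is to require a *letter of introduction* for each newcomer. The letter is issued by the first agent and forwarded along the sequence to the newcomer's predecessor. Nobody may hold a letter about herself. The counter $M(u,y)$ records the letters about $y$ held by $u$.

Formally, let $\mathcal V$ have the following transitions, where $\tau=(q,\mathit{op},q')$ ranges over instructions. The only guards say that the two arguments of each occurrence of $M$ differ.

| | Transition | Update |
|---|---|---|
| V1 | $\mathsf{begin}\to\mathsf{start}(u)$ | $0$ |
| V2 | $\mathsf{start}(u)\to\mathsf{start}(u)$ | $+M(u,y)$ |
| V3 | $\mathsf{start}(u)\to q_0(u)$ | $0$ |
| V4 | $q(u)\to\tau(u,v)$ | $-M(u,v)+\varepsilon_\tau$ |
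| V5 | $\tau(u,v)\to\tau(u,v)$ | $-M(u,y)+M(v,y)$ |
| V6 | $\tau(u,v)\to\tau(u,v)$ | $-C_k(u)+C_k(v)$, one transition for each $k$ not tested by $\tau$ |
| V7 | $\tau(u,v)\to q'(v)$ | $0$ |
| V8 | $q_f(u)\to\mathsf{end}$ | $0$ |

Here $\varepsilon_\tau$ is $+C_k(v)$ if $\tau$ increments counter $k$, is $-C_k(u)$ if it decrements it, and is $0$ for a test. A path from $\mathsf{begin}$ to $\mathsf{end}$ visits $\mathsf{start}(b_0)$ and then makes *steps* $\tau_1(b_0,b_1),\dots,\tau_L(b_{L-1},b_L)$.

**Lemma 3 (Freshness).** *If the updates to $M$ along such a path sum to zero, then $b_0,\dots,b_L$ are pairwise distinct. Conversely, if they are pairwise distinct, the uses of V2 and V5 can be chosen so that the updates to $M$ sum to zero.*

Repeated agents create shortcuts for the letters. However, no shortcut bypasses the *earliest* agent who is ever repeated, so the second letter about her cannot be delivered. Once the agents are distinct, the number of uses of V6 records the counter values, and omitting V6 is a zero test.

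**Theorem 4.** *Reachability is undecidable for integer data VASS with two registers, one counter name of arity two and two counter names of arity one.*

### 4.2 Barters Suffice

A *handover* is a process $r@x\multimap r'@y$, guarded by $x\ne y$. An *assembly* is a process $r@x\otimes p@x\multimap r'@x$, and a *disassembly* is a process $r@x\multimap r'@x\otimes p@x$. A *barter* is a rule in which $x$ promises one handover to $y$ and requests one handover from $y$, for all $x\neq y$.

A *barter policy* consists of barters and of free handovers, assemblies and disassemblies. It names no agent and has no other guards.

**Theorem 5.** *From a counter machine accepting $Y\subseteq\mathbb N$ one can build a barter policy $\Omega$ such that, for any agent $o$,*

$$\Omega;\ \mathsf{begin}@o\otimes(\mathsf{coin}@o)^n\vdash\mathsf{end}@o\ \text{ is valid}\iff n\in Y .$$

*Runs from this initial state never hold more than four resources other than coins. Hence validity is undecidable for some fixed barter policy. When the barter policy is part of the input, it is undecidable even if at most four resources ever exist.*

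## 5 Deciding Single-Input Policies

**Theorem 6.** *For single-input policies, validity is 2NEXPTIME-complete. A valid sequent of size $\ell$ has a witness with at most $2^{2^{\mathrm{poly}(\ell)}}$ agents, and doubly exponentially many agents are sometimes necessary.*

For these policies, a witness is a solution of linear equations subject to a connectivity condition. We shrink it in three steps.

1. We colour each outsider by the kinds of resources that she ever holds, and group contracts by their colours. Some groups can be used additionally without changing the outcome. The others are used a bounded number of times, and we keep the agents involved in them.
2. We replace all remaining agents by a few representatives of each colour. Simply merging agents would violate the guards, so we use a *signed* combination of renamings, each injective on the contract at hand.
3. We remove the negative multiplicities by adding contracts that do not change the outcome. Connectivity survives because each atom mentions just one agent.

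The bound in Theorem 6 depends on the quantities in $\sigma$ and $\sigma'$. A finer choice of groups removes this dependence.

**Theorem 7.** *Given a single-input policy $\Omega$ and a finite set $A_0$ of agents, one can compute $N$ such that every valid sequent $\Omega;\sigma\vdash\sigma'$ with $\sigma,\sigma'$ over $A_0$ has a witness with at most $N$ agents. The set of these pairs $(\sigma,\sigma')$ is effectively semilinear.*

Together with Lemma 2, Theorem 6 also shows that the two registers in Theorem 4 are necessary.

**Corollary 8.** *Reachability for integer data VASS with one register is in 2NEXPTIME, with no bound on the arity of counters.*

## 6 Extending Decidability to Named Workshops and Debts

Theorem 5 lets every agent assemble and disassemble resources. Decidability returns if only finitely many named agents may do so. Call a process *simple* if it has at most one input and at most one output.

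**Theorem 9.** *Validity is decidable for policies in which every process is simple or contains no variable.*

Another way to regain decidability is to let agents spend what they do not yet hold. Say that $\sigma'$ is *reachable with debts* from $\sigma$ if there is an agreement of instances whose promised outputs minus promised inputs equal $\sigma'-\sigma$. For transfers, this is the debt semantics of [3]. It is more permissive than (Cut), since two agents can pass back and forth a resource that neither holds.

**Theorem 10.** *For arbitrary policies, reachability with debts is 2NEXPTIME-complete.*

## 7 Related Work

We first consider logics for exchanges, and then models with data.

**Logics of exchanges and contracts.** Porello and Endriss [18] model multilateral negotiation in linear logic. Bartoletti and Zunino [1] introduce contractual implication to resolve circular promises. Ceragioli et al. [3, 4] make it linear and combine it with the computational fragment of Kanovich [14]. They obtain decidability through Hilbert bases and Petri net reachability, which requires finitely many ground contracts. Our policies have infinitely many instances.

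**Linear equations with data.** Hofman, Leroux and Totzke [12] show that nonnegative integer solvability is NP-complete when counters are indexed by single data values. Hofman and Różycki [13] give a NEXPTIME bound for counters indexed by sets of a fixed size. Ghosh, Hofman and Lasota [7] decide integer solvability of general orbit-finite systems. None of these systems has registers or a connectivity condition.

We take from [12, 13] the ideas of averaging over permutations and of separating bounded from reversible contributions. The signed renamings of Lemma 12 are a form of integral design [9], close to those used for the pigeonhole principle in [2] and to the constructions in [7, 13].

**Counter systems with data.** Reachability for integer VASS without data is NP-complete [10]. For Petri nets it is undecidable with pairs of data [15], and also with a primitive that creates fresh names [19]. Ghosh et al. [8] prove orbit-finite integer programming undecidable by laying out a counter machine along a path of distinct data values. Our representation of counters follows the same idea. They impose distinctness through infinitely many constraints with nonzero right-hand sides, which a reachability question does not provide. Lemma 3 obtains distinctness from a zero total alone.

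Finally, Hofman et al. [11] show that the Parikh images of one-register automata need not be semilinear in the orbit-finite sense. Corollary 8 therefore cannot be obtained through the usual appeal to Parikh's theorem.

## 8 Conclusions and future work

We extended CEL with quantifiers over an unbounded population and with general processes. Single-input policies remain decidable and define semilinear relations. Barter policies with two-input processes define all recursively enumerable sets. For integer data VASS with counters of arity at least two, the border of decidability lies between one and two registers.

Our lower bound for Theorem 6 uses processes with many outputs, and we have not determined the exact complexity for simple processes. We also have not treated several registers with only unary counters, or policies that combine the classes of Theorems 6 and 9.

## A Agreements and Counters

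**Proof of Lemma 1.** Suppose that $\Omega;\Theta,\delta,\sigma\vdash\sigma'$ is derivable, where $\Theta$ collects the contracts. We show by induction that there is a multiset $X$ of instances such that $\Theta+X$ is an agreement whose promises, together with $\delta$, can be ordered into a run from $\sigma$ to $\sigma'$.

For the two axioms, take $X$ empty. For ($\otimes$-right) and (Cut), add the two agreements and concatenate the runs. For ($\forall$-left), move the instance into $X$. For the two rules for $\twoheadrightarrow$, keep the same $X$ and the same run.

Conversely, take a witness with promises $\delta$. If it is empty, use (Ax). Otherwise, reading upwards, introduce its contracts by ($\forall$-left), merge them into $\delta\twoheadrightarrow\delta$ by ($\twoheadrightarrow$-split), and apply ($\twoheadrightarrow$-left). Each step of the run is derivable by ($\multimap$-left), (Ax) and ($\otimes$-right), and (Cut) chains the steps. ∎

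**Proof of Lemma 2.** Fix an agent $o$. Represent $c(s_1,\dots,s_k)$ by the process

$$I\multimap c_0@o\otimes c_1@s_1\otimes\dots\otimes c_k@s_k,$$

where the kinds $c_i$ are new. Distinct ground counters give distinct ground processes. Make all disposals $c_i@x\multimap I$ free. Translate $(g;\pi;\varepsilon)$ into the rule with guard $g$ and contract $\pi\otimes\delta^-\twoheadrightarrow\pi\otimes\delta^+$, where $\delta^-$ and $\delta^+$ represent the negative and positive terms of $\varepsilon$.

A multiset of instances is then an agreement exactly when its updates sum to zero. The added processes involve only new kinds. They can therefore be erased from any run, and they can be appended to a balanced run together with the disposals of their outputs. ∎

## B Undecidability

**Proof of Lemma 3.** Suppose that some agent is repeated. Let $i$ be least such that $b_i=b_j$ for some $j>i$. Put $y=b_i$ and $U=\{b_0,\dots,b_{i-1}\}$. By minimality, $b_l\in U$ if and only if $l<i$. We follow the quantity

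$$Q=\sum_{a\notin U}M(a,y)$$

along the path.

- V2 could change $Q$ only by adding $M(b_0,y)$ with $b_0\notin U$. Then $i=0$ and $y=b_0$, which the guard forbids.
- V5 at step $l$ can move a unit from $M(b_{l-1},y)$ to $M(b_l,y)$. If $l<i$, both holders are in $U$, and if $l>i$, both are outside. If $l=i$, the guard forbids the move. So V5 does not change $Q$.
- V4 never increases $Q$. At step $j$ it subtracts $M(b_{j-1},y)$, and $b_{j-1}\notin U$ because $j-1\ge i$.

Thus $Q<0$ at the end, so the updates to $M$ do not sum to zero.

Conversely, let the agents be distinct. For each $j\ge1$, use V2 once with $y=b_j$, and use V5 once with $y=b_j$ at each of the steps $1,\dots,j-1$. The guards hold. These updates sum to $M(b_{j-1},b_j)$, which V4 cancels at step $j$. ∎

**Proof of Theorem 4.** We prove the following claim, whose case $n=0$ gives the theorem.

> The machine accepts $n$ if and only if $\mathcal V$ has a path from $\mathsf{begin}$ to $\mathsf{end}$ whose updates sum to $-n\,C_1(b_0)$.

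Take such a path. By Lemma 3, the agents $b_j$ are distinct. Let $t_{j,k}\ge0$ count the uses of V6 for counter $k$ at step $j$. Put $c_{0,1}=n$ and $c_{0,k}=0$ for $k>1$. For $j\ge1$ put

$$c_{j,k}=t_{j,k}+[\tau_j\text{ increments }k],$$

where a bracket is $1$ if its condition holds and $0$ otherwise. Since the agents are distinct, the totals of $C_k(b_{j-1})$ and $C_k(b_L)$ give

$$c_{j-1,k}=t_{j,k}+[\tau_j\text{ decrements }k],\qquad c_{L,k}=0 .$$

So the values $c_{j,k}$ are nonnegative and change as the instructions prescribe. If $\tau_j$ tests $k$, then $t_{j,k}=0$, hence $c_{j-1,k}=0$. This is an accepting computation.

Conversely, given an accepting computation, choose distinct agents, read the numbers $t_{j,k}$ off these equations, and apply the second part of Lemma 3. ∎

**Proof of Theorem 5.** We use one resource, the *walker*, whose kind is a control point. We also use at most one *pebble* of each of the kinds $p_u,p_v,p_y$. The walker passes from a control point $r$ to a control point $r'$ by one of the following actions.

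- *go*: a free handover $r@x\multimap r'@y$. Two successive actions of this type, called *travel*, can reach any agent.
- *pick $p$* and *drop $p$*: a free assembly and a free disassembly. Picking and then dropping, called *check $p$*, tests that $p$ is at the walker's agent.
- *plus $c$* and *minus $c$*, for a counter name $c$: handovers that are not free.

For every action *plus $c$* and every action *minus $c$*, include the barter promising the first for the second, and the barter promising the second for the first.

A multiset of ground actions is the multiset of promises of an agreement if and only if, for all $c$ and $a\ne b$,

$$\#\{\textit{plus }c\text{ from }a\text{ to }b\}=\#\{\textit{minus }c\text{ from }b\text{ to }a\}.\tag{1}$$

Indeed, a contract promises an action counted on the left exactly when it requests one counted on the right, so (1) is necessary. Conversely, pair the actions according to (1), and use both barters for each pair.

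Locations of $\mathcal V$ are control points, at which the pebbles mark the values of the parameters. Each transition becomes the following chain of actions through new control points.

1. For each variable that is not a parameter of the source, travel and drop its pebble.
2. For a term $+M(s,s')$, perform travel, check $p_s$, plus $M$, check $p_{s'}$. For $-M(s,s')$, perform travel, check $p_{s'}$, minus $M$, check $p_s$.
3. For a term $+C_k(s)$, perform travel, check $p_s$, plus $C_k$. For $-C_k(s)$, perform travel, minus $C_k$, check $p_s$.
4. For each variable that is not a parameter of the target, travel and pick its pebble. In V7, then travel, pick $p_v$ and drop $p_u$. In all cases, finish by travelling.

Add a loop at $\mathsf{start}(u)$ that travels, picks a coin, and then performs the actions for $+C_1(u)$. Apart from coins, only the walker and at most three pebbles ever exist.

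A run to $\mathsf{end}@o$ takes the coin loop exactly $n$ times and otherwise traces a path of $\mathcal V$. The guards of $\mathcal V$ hold because handovers have distinct endpoints. For $c=M$, equation (1) says that the updates to $M$ cancel. For $c=C_k$, summing (1) over $b$ says that the updates to $C_k(a)$, including those of the coin loop, cancel. So a witness yields a path with total $-n\,C_1(b_0)$.

Conversely, such a path yields a run satisfying (1): use one agent who does not occur in the path as the other endpoint of all actions for the counters $C_k$. Lemma 1 and the claim in the proof of Theorem 4 complete the proof. ∎

## C Decidability

Throughout this appendix $\Omega$ is single-input and $t=\sigma'-\sigma$.

### C.1 Solutions

The *effect* of a ground contract is the formal integer combination of processes and atoms

$$e(\delta\twoheadrightarrow\delta')=\delta'-\delta+\sum_{(\rho\multimap\rho')\in\delta'}(\rho'-\rho),$$

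and we extend $e$ linearly. Thus $e(X)=t$ says that $X$ is an agreement whose promises have net result $t$.

The graph $G(X)$ has the atoms and a root $\star$ as vertices. It has an edge from $\star$ to each atom of $\sigma$. For each process promised in $X$, it has an edge from the input to each output, with $\star$ in place of a missing input. A finite multiset $X$ of instances is a *solution* if $e(X)=t$ and every input of a promised process is reachable from $\star$.

**Lemma 11.** *The solutions are exactly the witnesses.*

*Proof.* Processes without input can be run first. For the others we use Esparza's theorem [6]. In a Petri net where each transition consumes exactly one token, a multiset of transitions can be ordered into a firing sequence if and only if the resulting marking is nonnegative and every place they touch is reachable, along these transitions, from a marked place. ∎

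### C.2 Signed Renamings

**Lemma 12.** *Let $F$ have $w(w+1)/2$ elements. There are integer-valued functions $\mu_m$ on the $m$-tuples of distinct elements of $F$, for $0\le m\le w$, such that $\mu_0=1$ and summing $\mu_m$ over any one position gives $\mu_{m-1}$.*

*Proof.* Write $F=\{f_{m,j}:1\le j\le m\le w\}$. We define $\mu_m$ inductively, using only elements with first index at most $m$. For nonempty $J\subseteq\{1,\dots,m\}$, let $\nu_J$ put $f_{m,j}$ at each position $j\in J$ and weight the remaining positions by $\mu_{m-|J|}$. The resulting tuples have distinct entries. Put

$$\mu_m=\sum_{J\ne\emptyset}(-1)^{|J|+1}\nu_J .$$

Sum over position $i$. For nonempty $J$ with $i\notin J$, the terms for $J$ and $J\cup\{i\}$ become equal up to sign, by induction, and cancel. The remaining term, for $J=\{i\}$, gives $\mu_{m-1}$. ∎

### C.3 Shrinking a Solution

Fix a finite set of *named* agents that contains all those in the sequent. Let $w\ge2$ bound the number of distinct terms in a rule. Let $X$ be a solution, and let $W$ consist of the named agents and those occurring in $X$. Let $V$ be the set of atoms reachable from $\star$ in $G(X)$.

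Give each named agent a *colour* of her own, and give any other $a\in W$ the colour $\{r: r@a\in V\}$. Let $c$ be the number of colours and $H$ the group of colour-preserving permutations of $W$. This group preserves $V$ and maps instances to instances.

Let $E$ be the closure under $H$ of the set of contracts in $X$, and let $n$ be its number of orbits. An orbit is determined by a rule, the colours of its variables and their equality pattern, so

$$n\le|\Omega|\,(cw)^w .$$

Let $\bar X\in\mathbb N^n$ count the contracts of $X$ in each orbit. Define a matrix $A$ with a column for each orbit $O\subseteq E$ and a row for each orbit $P$ of atoms or processes. Its entry is the sum over $P$ of the coefficients of $e(\theta)$, for any $\theta\in O$. Only finitely many rows are nonzero. The atoms of named agents are singleton orbits, and with this identification $A\bar X=t$.

**Lemma 13.** *Declare each orbit of $E$ light or heavy. Let $S$ consist of the named agents and those in the light contracts of $X$. There is a set $W'$ with $S\subseteq W'\subseteq W$ and $|W'|\le|S|+c\,w(w+1)/2$ such that the set $E'$ of contracts of $E$ over $W'$ meets every orbit of $E$, and the following hold.*

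*(a) Some $X':E'\to\mathbb Z$ has effect $t$ and agrees with $X$ on light contracts.*

*(b) For $h\in\mathbb R^n$, let $\hat h$ give each contract in $O\cap E'$ the weight $h(O)/|O\cap E'|$. If $Ah$ vanishes outside the atoms of named agents, then $e(\hat h)=Ah$.*

*(c) If $X'':E'\to\mathbb N$ has effect $t$, agrees with $X$ on light contracts and is positive on all heavy contracts of $E'$, then $X''$ is a solution.*

*Proof.* Call a colour class $K$ *large* if $|K\setminus S|>w(w+1)/2$. In each large class choose $F_K\subseteq K\setminus S$ of size $w(w+1)/2$, and delete the other agents of $K\setminus S$. Let $W'$ be what remains.

Each class is either intact or retains at least $\max(w,3)$ agents. Hence, given at most $w$ agents of $W$, any colour-preserving injection of some of them into $W'$ extends to all of them, and then to an element of $H$. In particular, $E'$ meets every orbit.

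*(a)* Order the agents linearly. Let $z$ be an atom, process or contract with at most $w$ agents. For each large $K$, list the agents of $z$ in $K\setminus S$ as $a_1<\dots<a_m$. Replace them by a tuple over $F_K$, with the weight $\mu_m$ of Lemma 12. Do this independently for all large classes, multiplying the weights, and let $R(z)$ be the weighted sum of the results. Each renaming used is injective on the agents of $z$ and preserves colours. So every term of $R(z)$ lies in the orbit of $z$ and is over $W'$.

We claim that $e(R(\theta))=R(e(\theta))$ for $\theta\in E$. Renamings commute with $e$. Moreover, let $z$ be an atom or process occurring in $\theta$, and apply to $z$ the weighted renamings chosen for $\theta$. Summing out the positions of the agents absent from $z$ gives $R(z)$, by Lemma 12. This proves the claim.

The map $R$ fixes everything over $S$, including $t$ and the light contracts of $X$. It sends heavy contracts to combinations of heavy ones. So $X'=R(X)$ is as required.

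*(b)* Let $H'$ be the group of colour-preserving permutations of $W'$. Both $\hat h$ and $e(\hat h)$ are invariant under $H'$. Two objects over $W'$ in the same $H$-orbit are in the same $H'$-orbit, since a colour-preserving injection between subsets of $W'$ extends to an element of $H'$. Hence $e(\hat h)$ is constant on the part of each orbit $P$ that is over $W'$, and is zero on the rest. Its sum over $P$ is $(Ah)(P)$, which gives (b).

*(c)* Since $H$ preserves $V$, every input of a process promised in $E$ belongs to $V$. It suffices to show that each atom of $V$ whose holder is in $W'$ is reachable in $G(X'')$. Take a path to it in $G(X)$,

$$\star\to r_1@a_1\to\dots\to r_k@a_k ,$$

and divide it into maximal blocks with the same agent. Going from left to right, consider each block whose agent is outside $W'$, say in the class $K$. Replace that agent by a member of $F_K$ different from the current agents of the two adjacent blocks. This is possible because $|F_K|\ge3$.

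We obtain agents $a_i'\in W'$ of the same colours as the $a_i$. They satisfy $a_i'=a_i$ whenever $a_i\in W'$, and $a_i'=a_{i+1}'$ if and only if $a_i=a_{i+1}$.

An edge that comes from $\sigma$ or from a light contract involves only agents of $S$. It is unchanged and belongs to $G(X'')$. For an edge that comes from a heavy contract $\theta$, the replacement of its at most two agents is a colour-preserving injection into $W'$. Extend it to all agents of $\theta$. The image of $\theta$ is a heavy contract of $E'$, so it occurs in $X''$ and supplies the new edge. ∎

### C.4 Bounding the Population

Let $\Delta\ge1$ bound the 1-norm of the effect of any instance, and put $B=(n\Delta)^n$. We use standard facts on polyhedra from [20].

**Proof of Theorem 6, upper bounds.** Let the named agents and the kinds be those of the sequent. Then $c\le\ell+2^\ell$ and $n\le2^{\mathrm{poly}(\ell)}$. Choose $\Delta$, polynomial in $\ell$, so that it also bounds the 1-norm of $t$.

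By Cramer's rule, the vertices of $\{y\ge0:Ay=t\}$ have entries at most $B$. Decomposing this polyhedron into the convex hull of its vertices and its recession cone gives rational vectors $y,h$ with

$$\bar X=y+h,\qquad 0\le y\le B,\qquad h\ge0,\qquad Ah=0 .$$

Declare $O$ heavy if $h(O)>0$. Then $X$ contains at most $nB$ light contracts, so $|S|\le\ell+wnB$ and $|W'|\le2^{2^{\mathrm{poly}(\ell)}}$.

By Lemma 13(b), $e(\hat h)=0$. For a sufficiently large integer $\lambda$ that clears denominators, $X'+\lambda\hat h$ satisfies the hypotheses of Lemma 13(c). It is a solution over $W'$.

To decide validity, list the instances over a population of this size. Guess which of them are used, check the connectivity condition, and solve $e(X)=t$ in positive integers on the guessed set. This is an NP computation on an input of doubly exponential size. ∎

**Proof of Theorem 7.** Let the named agents be those of $A_0$ and $\Omega$. Now $c,w,n,\Delta$ and $B$ have computable bounds independent of $\sigma$ and $\sigma'$.

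The vector $\bar X$ lies in the cone of all $y\ge0$ such that $Ay$ vanishes outside the atoms of named agents. By Carathéodory's theorem and Cramer's rule,

$$\bar X=\sum_{i=1}^n\lambda_i g_i,$$

where $\lambda_i\ge0$ and the $g_i$ are integer vectors of this cone with entries at most $B$.

Put $T_0=0$ and $T_{j+1}=\Gamma(T_j)$, for a computable function $\Gamma(T)>T$ specified below. One of the $n+1$ intervals $(T_j,T_{j+1}]$, with $0\le j\le n$, contains no $\lambda_i$. Let $T$ be its left endpoint. Write $\bar X=y+h$, where $y$ collects the terms with $\lambda_i\le T$, and declare $O$ heavy if $h(O)>0$. Then $h(O)>\Gamma(T)$ on heavy orbits, and all entries of $y$ are at most $nBT$.

In what follows, *bounded* means bounded by a computable function of $\Omega$, $A_0$ and $T$ that does not depend on $\Gamma$. The light part $X_{\mathrm l}$ of $X$ is bounded, and hence so are $|W'|$ and $|E'|$.

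Let $D$ be the integer matrix whose columns are the effects of the heavy contracts of $E'$, with zero rows omitted. Its dimensions and entries are bounded. Let $Z$ be the heavy part of $X'$. Parts (a) and (b) of Lemma 13 give

$$D(Z-\hat h)=t-e(X_{\mathrm l})-Ah=Ay-e(X_{\mathrm l}).$$

The right-hand side is bounded. Applying the pseudo-inverse of $D$ to it gives a bounded real vector $d$ with $Z-\hat h-d\in\ker D$.

The kernel has a basis of bounded integer vectors. Rounding coefficients in this basis gives an integer vector $k\in\ker D$ at bounded distance from $Z-\hat h-d$. Thus $Z-k$ is an integer vector with the same effect as $Z$, at bounded distance from $\hat h$.

On heavy contracts, $\hat h>\Gamma(T)/|E'|$. Choose $\Gamma(T)$ larger than the product of the bounds on that distance and on $|E'|$. Then $Z-k$ is positive, and $X_{\mathrm l}+Z-k$ is a solution by Lemma 13(c). Since $T\le T_n$, we obtain a computable bound $N$ on its number of agents.

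After renaming the outsiders, only a fixed finite set of instances is needed. The equation $e(X)=\sigma'-\sigma$ is linear, and connectivity depends only on the supports of $X$ and $\sigma$. So validity is expressed by a computable Presburger formula, and the relation is effectively semilinear. ∎

**Proof of Corollary 8.** Represent the location $q(s)$ by the atom $q@s$, and a parameterless location $q$ by $q@o$. Transitions become counter rules with one input. Apply Lemma 2 and Theorem 6. ∎

## D Hardness

**Proof of Theorem 6, lower bounds.** The following problem is 2NEXPTIME-hard, by the standard encoding of Turing machines into tilings [5]. We are given tiles, horizontal and vertical compatibility relations, a tile for the origin, and $m$ in binary. We ask whether the square of side $2^m$ can be tiled.

Cells are named by words of length $m$ over the four digits $d\in\{0,1\}^2$. Fix a deterministic automaton that reads two words of equal length in parallel. Its state tells whether they are equal, whether they name horizontally or vertically consecutive cells, and whether the first names the origin. Write $q_0$ for its initial state and $q\cdot(d,d')$ for its moves.

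Put $K=2m+1$. Indices $i\le m$ and $j\le K$ are written as tuples of bits, with two named agents as the bits. Guards of polynomial size express comparison and successor.

The first counter rule has process $\mathsf{start}@o\multimap I$ and update $\mathit{Node}(0,x)+\mathit{Pair}_{q_0}(0,x,x)$. All others have process $I\multimap I$. We display their updates as "consumed $\Rightarrow$ produced".

1. For $i<m$:
$$\mathit{Node}(i,x)\Rightarrow\textstyle\sum_d\big(\mathit{Node}(i+1,x_d)+\mathit{Child}_d(0,i,x,x_d)\big).$$
2. For each tile $\tau$: $\mathit{Node}(m,x)\Rightarrow\mathit{Tile}_\tau(0,x)$.
3. For each name $F$ of the form $\mathit{Child}_d$ or $\mathit{Tile}_\tau$: $F(j,\bar z)\Rightarrow2F(j+1,\bar z)$ for $j<K$, and $F(K,\bar z)\Rightarrow0$.
4. For $i<m$:
$$\mathit{Pair}_q(i,x,y)+\textstyle\sum_d\big(\mathit{Child}_d(K,i,x,x_d)+\mathit{Child}_d(K,i,y,y_d)\big)\Rightarrow\sum_{d,d'}\mathit{Pair}_{q\cdot(d,d')}(i+1,x_d,y_{d'}).$$
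5. For tiles $\tau,\tau'$ that satisfy the constraints signalled by $q$:
$$\mathit{Pair}_q(m,x,y)+\mathit{Tile}_\tau(K,x)+\mathit{Tile}_{\tau'}(K,y)\Rightarrow0.$$

Rules 4 and 5 have the guard $x\ne y$ when $q$ signals different words. We claim that a tiling exists if and only if there is a balanced run from $\mathsf{start}@o$ to $I$.

Given a tiling, choose distinct agents $a_u$ for all words $u$ of length at most $m$. Use rule 1 or 2 once for each word, and rule 4 or 5 once for each ordered pair of words of equal length. Each $\mathit{Child}$ or $\mathit{Tile}$ counter is needed at most $2\cdot4^m=2^K$ times. Rule 3 supplies the copies and discards the surplus.

Conversely, take a balanced run. The first rule is used exactly once. Matching produced and consumed $\mathit{Node}$ counters gives a full four-way tree of depth $m$, with an agent $a_u$ at each node $u$. By descending induction on $j$, a counter $F(K,\bar z)$ is consumed only if $F(0,\bar z)$ is produced. So if $\mathit{Child}_d(K,i,a,b)$ is consumed, then $(a,b)=(a_u,a_{ud})$ for some $u$ of length $i$.

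We show by induction on $i$ that $\mathit{Pair}_q(i,a_u,a_{u'})$ is produced for all $u,u'$ of length $i$, where $q$ is the state reached on $(u,u')$. This holds for $i=0$. If it holds for $i$, then all these counters are consumed, and the guards make the agents at depth $i$ pairwise distinct. For $i<m$, the instance of rule 4 that consumes such a counter must therefore use the children of $u$ and $u'$. This gives the statement for $i+1$.

In particular, the $4^m$ agents at depth $m$ are distinct. Rule 2 gives each exactly one tile, and rule 5 enforces all constraints. Lemma 2 completes the reduction. For a solvable instance, every witness has at least $4^m$ agents, although with a fixed tile set the sequent has size polynomial in $\log m$. ∎

## E Named Workshops and Debts

**Proof of Theorem 9.** Let $\mathcal N$ consist of $I$ and the atoms held by agents named in the sequent. A *trip* from $\alpha$ to $\beta$ is a possibly empty chain of simple processes $\alpha\multimap\alpha_1,\ \alpha_1\multimap\alpha_2,\dots$ ending in $\beta$.

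In a run, track individual resources, and link each simple process to the simple process that consumes its output, if there is one. This partitions the simple processes into trips. Their ends lie in $\mathcal N$, because the other processes mention only named agents. Each trip can be executed entirely at the time of its first step, since nothing else uses its intermediate resources.

Consider the finite Petri net whose transitions are the non-simple processes of $\Omega$ and all $\alpha\multimap\beta$ with $\alpha,\beta\in\mathcal N$. Let $\mathcal Z$ be the set of multisets of its transitions that arise by splitting the promises of an agreement into non-simple processes and trips. The sequent is valid if and only if the net has a firing sequence from $\sigma$ to $\sigma'$ whose multiset of transitions lies in $\mathcal Z$.

We show that $\mathcal Z$ is effectively semilinear. For a process $\pi$ use two counters, $\mathit{Due}(\pi)$ and $\mathit{Ack}(\pi)$. If $\pi$ is simple, their names record its kinds and their arguments are its holders. Otherwise they have arity zero. For each $\beta\in\mathcal N$ take a new copy $r^\beta$ of every kind. Put $(r@s)^\beta=r^\beta@s$, and let $I^\beta$ be an atom of a further new kind, held by a fixed agent $o$. Give each transition $\gamma$ of the net a new atom $\mathsf{ticket}_\gamma@o$. Use these counter rules.

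- For each rule of $\Omega$ with contract $\delta\twoheadrightarrow\delta'$: the same guard, the process $I\multimap I$, and the update $\sum_{\pi\in\delta'}(\mathit{Due}(\pi)+\mathit{Ack}(\pi))-\sum_{\pi\in\delta}\mathit{Ack}(\pi)$.
- For each non-simple $\gamma$: the process $\mathsf{ticket}_\gamma@o\multimap I$ with update $-\mathit{Due}(\gamma)$.
- For each $\gamma=\alpha\multimap\beta$ with $\alpha,\beta\in\mathcal N$: the processes $\mathsf{ticket}_\gamma@o\multimap\alpha^\beta$ and $\beta^\beta\multimap I$, with no update.
- For each simple process $\rho\multimap\rho'$ with variable holders and each $\beta\in\mathcal N$: the process $\rho^\beta\multimap\rho'^\beta$ with update $-\mathit{Due}(\rho\multimap\rho')$.

Each ticket performs one non-simple process or one trip. Balance of $\mathit{Ack}$ says that the contracts form an agreement, and balance of $\mathit{Due}$ says that exactly its promises are performed. So a multiset lies in $\mathcal Z$ if and only if there is a balanced run from its tickets to $I$. Lemma 2 and Theorem 7 show that $\mathcal Z$ is effectively semilinear.

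Finally, add places that count the firings of the net. Validity becomes reachability of a semilinear set of markings, which reduces to Petri net reachability and is decidable [16]. ∎

**Proof of Theorem 10.** Reachability with debts asks only for a multiset $X$ of instances with $e(X)=t$. In Appendix C, give all unnamed agents the same colour and omit the graph. Parts (a) and (b) of Lemma 13 do not use the restriction on inputs, and part (c) is no longer needed. The upper bound follows as in Theorem 6.

The reduction of Appendix D also applies. Its soundness uses only that the updates sum to zero and that the first rule is used once, and both follow from $e(X)=t$. ∎
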